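# Exact KSD Aggregated Tests Without Model Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel Stein Discrepancy (KSD) tests are usually calibrated by a wild bootstrap, which is only asymptotically valid, or by a parametric bootstrap, which requires samples from the model. We show that a known bound on the score is enough to obtain the advantages of both. Our main tool is an exact form of the central limit theorem: an explicit randomised map whose output is *exactly* Gaussian for *every* bounded martingale difference sequence, at every sample size, and is close to the sum of the sequence. With it, we aggregate a possibly uncountable collection of kernels into a test whose p-value is exactly uniform under the null. The test evaluates nothing about the model except its score at the observations. Uniformly over a large class of alternatives, its p-value is asymptotically no larger than that of KSDAgg run with unlimited model samples. For shrinking bandwidths, we obtain a test with finite-sample level whose power condition has the constant given by the normal approximation. Finally, without a known bound, no valid test based on the scores at the observations has non-trivial power.

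## 1 Introduction

A kernel goodness-of-fit test depends on two choices, a kernel and a threshold. For tests based on the KSD (Chwialkowski et al., 2016; Liu et al., 2016), Schrab et al. (2022) addressed the first choice with KSDAgg, which combines finitely many kernels and corrects their levels jointly. They left two difficulties open.

The first concerns the threshold. Their level guarantee holds at finite sample sizes only if one can sample from the model, whereas the KSD is intended for models where this is hard. The wild bootstrap needs no such samples, but the KSD lacks the exchangeability which makes that bootstrap exact in two-sample testing. The second difficulty is to optimise a bandwidth or a feature location continuously, using the same observations for selection and for testing.

We address both at once. Instead of approximating the null law of the statistic, we perturb the statistic slightly so that its null law becomes known.

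**Related work.** Later KSD tests continue to rely on asymptotic bootstrap calibration (Hagrass et al., 2024; Huang and Niu, 2025; Kalinke et al., 2026), and Schrab (2025) discusses the absence of exchangeability. Given bounds on the Stein kernel, deviation inequalities (Liu and Briol, 2025) and betting (Martinez-Taboada and Ramdas, 2025) yield valid but conservative tests. Besag and Clifford (1989) obtain exact tests by running Markov chains, at the price of many further evaluations of the model.

For kernel selection without splitting, Kübler et al. (2020) treat linear combinations of kernels asymptotically. Biggs et al. (2023) allow general priors on kernels in the two-sample problem, where permutations are available.

Outside kernel testing, Bahadur and Savage (1956) showed that a mean cannot be tested without restricting the tails. Romano and Wolf (2000) gave conservative but asymptotically efficient intervals for a bounded mean. Zhang et al. (2024) studied when composite nulls admit exact p-values.

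Our recursion has the iterated form of posterior matching (Shayevitz and Feder, 2011), and its linear tilts are those of stochastic localisation (Eldan, 2013). The Gaussian couplings of Zhai (2018) and Eldan et al. (2020) are built from the law of the summands. Ours does not use that law, and this is what allows it to serve as a test statistic.

**Contributions.** We construct a single map which turns every bounded martingale into an exactly Gaussian vector, with a deterministic, dimension-free bound on its effect (Theorem 3.1). For independent data, the perturbation can be made of the optimal order $n^{-1/2}$ up to a logarithm (Proposition 3.2). We deduce an aggregated KSD test over uncountable collections which is exact (Proposition 3.3) and asymptotically loses nothing relative to the parametric bootstrap (Theorem 3.4). We then treat shrinking bandwidths (Theorem 3.5) and show that a known bound cannot be dispensed with (Proposition 3.6).

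## 2 Notation

The model $p$ is a positive $C^1$ density on $\mathbb R^d$ with score $s=\nabla\log p$. We observe an i.i.d. sample $\mathbb X_N=(X_i)_{i=1}^N$ from $q$ and test $\mathcal H_0:q=p$. The Stein kernel of a kernel $k$ is
$$h_k(x,y)=s(x)^\top s(y)\,k(x,y)+s(y)^\top\nabla_xk(x,y)+s(x)^\top\nabla_yk(x,y)+\sum_{i=1}^d\partial_{x_i}\partial_{y_i}k(x,y).$$
We write
$$\mathrm{KSD}^2_k(q)=\mathbb E_{q,q}[h_k],\qquad C_k=\mathbb E_{q,q}[h_k^2],\qquad K_k(\mathbb X_N)=\frac1N\sum_{i\ne j}h_k(X_i,X_j).$$

Fix a $C^2$ kernel $k_0$, and let $\mathbb H$ be the $d$-fold product of its RKHS. The Stein feature map is
$$\Psi(x)=k_0(x,\cdot)s(x)+\nabla_xk_0(x,\cdot)\in\mathbb H.$$
A kernel $k$ is *dominated* by $k_0$ if $k_0-k$ is positive semidefinite. In that case there is an operator $0\preceq A_k\preceq I$ with $h_k(x,y)=\langle\Psi(x),A_k\Psi(y)\rangle$ (Aronszajn, 1950). Two examples are relevant.

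- The IMQ kernels $(\lambda^2+\|x-y\|^2)^{-\gamma}$ with $\lambda\ge\lambda_0$ are dominated by the one with bandwidth $\lambda_0$. Indeed, they are a fixed multiple of $\int_0^\infty t^{\gamma-1}e^{-t\lambda^2}e^{-t\|x-y\|^2}\,dt$.
- The kernel $k_0(x,x_0)k_0(x_0,y)/k_0(x_0,x_0)$ is dominated by $k_0$. It corresponds to the feature location $x_0$ in the test of Jitkrittum et al. (2017).

The standard normal distribution function, density and upper $\alpha$-quantile are $\Phi$, $\varphi$ and $z_\alpha$. The trace, Hilbert–Schmidt and operator norms are $\|\cdot\|_1$, $\|\cdot\|_{\rm HS}$ and $\|\cdot\|_{\rm op}$.

## 3 Construction of tests and bounds

We first build the Gaussian statistic, and then use it to calibrate aggregated tests. Assumptions are collected in Appendix A and proofs in Appendix B.

### 3.1 Exact Gaussian statistics

Let $R\ge1$ and $c\in\mathbb R^r$ satisfy $\|c\|R\le1/4$. The function
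$$z\mapsto1+\langle c,z\rangle\,\mathbb 1(\|z\|<R)\tag{1}$$
is a probability density with respect to $\mathcal N(0,I_r)$. It is affine in $c$, so averaging it over *any* centred law for $c$ gives the constant $1$.

We define a map $T_{c,R}$ which transports $\mathcal N(0,I_r)$ to (1). If $c=0$ or $\|z\|\ge R$, set $T_{c,R}(z)=z$. Otherwise write $a=\|c\|$ and $z=z_\perp+t_0c/a$ with $z_\perp\perp c$, and let $\ell^2=R^2-\|z_\perp\|^2$ with $\ell>0$. Set $T_{c,R}(z)=z_\perp+tc/a$, where $t\in(-\ell,\ell)$ is the unique solution of
$$\Phi(t)-a\big(\varphi(t)-\varphi(\ell)\big)=\Phi(t_0).\tag{2}$$
Under (1), the component $z_\perp$ remains standard Gaussian by symmetry. The left side of (2) is the conditional distribution function of the other coordinate. Hence $T_{c,R}$ has the stated property.

> **Algorithm 1: Gaussianise**
>
> **Inputs:** vectors $x_1,\dots,x_n\in\mathbb R^r$ of norm at most $b$, a matrix $\Sigma\succ0$, and parameters with $4b\le\sqrt\eta\le\rho$.
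>
> 1. Put $S_i=\sum_{j\le i}x_j$, $V_i=\Sigma-\sum_{j\le i}x_jx_j^\top$ and $R=\sqrt\eta/(4b)$.
> 2. Let $\nu$ be the first $i\ge0$ such that $\|S_i\|>\rho$, or $V_i\not\succeq\eta I$, or $i=n$.
> 3. Put $L_0=\Sigma^{1/2}$. For $i=1,\dots,\nu$, put $c_i=L_{i-1}^{-1}x_i$ and $L_i=L_{i-1}(I-c_ic_i^\top)^{1/2}$.
> 4. Draw $\xi\sim\mathcal N(0,I_r)$ independently and put $z_\nu=\xi$. For $i=\nu,\dots,1$, put $z_{i-1}=T_{c_i,R}(z_i)$.
>
> **Output:** $G=\Sigma^{1/2}z_0$.

By induction $L_iL_i^\top=V_i$. Therefore $\|c_i\|\le b/\sqrt\eta=1/(4R)$, and every step is well defined.

**Theorem 3.1.**

*(i) If $(x_i)$ is a martingale difference sequence with $\|x_i\|\le b$, then $G\sim\mathcal N(0,\Sigma)$ exactly.*

*(ii) There is a universal constant $C$ with the following property. Let*
$$\delta=\frac{b\rho^2\operatorname{tr}\Sigma}{\eta^2}+nb\exp\Big(-\frac{\eta}{64b^2}\Big).$$
*For every input sequence, if $C\delta\le\rho$ and $\|L_\nu\xi\|\le\rho$, then*
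$$\|G-S_\nu-L_\nu\xi\|\le C\delta.$$

Part (i) needs no symmetry, and no relation between $\Sigma$ and the true covariance. A poor choice of $\Sigma$ or of the parameters can only cost power.

Part (ii) is deterministic, so it also holds under every alternative. Given the data, $L_\nu\xi\sim\mathcal N(0,V_\nu)$ supplies the part of $\Sigma$ which the data have not used. It is small when $\Sigma$ slightly exceeds $\sum_ix_ix_i^\top$ and $\nu=n$.

For i.i.d. data, a simpler recursion shows how small the perturbation can be.

**Proposition 3.2.** *Let $n\ge2$, and let $Y_1,\dots,Y_n\in\mathbb R^r$ be i.i.d. and centred with $\|Y_i\|\le B$. Put $R=4\sqrt{r+\log n}$ and $n_i=16B^2R^2+i$. Starting from an independent $U_0\sim\mathcal N(0,I_r)$, define $U_i=T_{Y_i/\sqrt{n_i},R}(U_{i-1})$. Then $U_n\sim\mathcal N(0,I_r)$. If moreover $\mathbb E[Y_1Y_1^\top]=I_r$, then, for a universal $C$,*
$$\Big(\mathbb E\Big\|U_n-\frac1{\sqrt n}\sum_{i=1}^nY_i\Big\|^2\Big)^{1/2}\le\frac{CB\sqrt r\,(\sqrt r+\log n)}{\sqrt n}.$$

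The dependence on $n$ is optimal up to the logarithm, even among couplings which know the law of $Y_1$. For Rademacher variables, the normalised sum lies on a lattice of spacing $2/\sqrt n$, and a standard Gaussian is at $L^2$ distance of order $n^{-1/2}$ from that lattice.

### 3.2 Aggregated test

Let $\mathcal K$ be any collection of kernels dominated by $k_0$, with weights $w_k\in(0,1]$. The weights need not be summable.

Let $\chi$ be a compactly supported $C^1$ cutoff, and define
$$\Psi_\chi(x)=\chi(x)\Psi(x)+k_0(x,\cdot)\nabla\chi(x).$$
Since $p\Psi_\chi=\nabla_x\big(p\chi k_0(x,\cdot)\big)$, we have $\mathbb E_p\Psi_\chi=0$. A known bound for the score on the support of $\chi$ gives a known $\kappa$ with $\|\Psi_\chi\|\le\kappa$. For instance, a Lipschitz constant for $s$ and a bound on $\|s(0)\|$ suffice.

> **Algorithm 2: Exact aggregated test**
>
> **Inputs:** $\mathbb X_N$ with its scores, $\mathcal K$, $(w_k)$, a pilot size $m$ with $n=N-2m\ge1$, and $\tau,\eta,\rho>0$ with $4\kappa/\sqrt n\le\sqrt\eta\le\rho$.
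>
> 1. Compute $\widehat\Gamma=m^{-1}\sum_{i\le m}\Psi_\chi(X_i)^{\otimes2}$ and $\widehat\mu=m^{-1}\sum_{m<i\le2m}\Psi_\chi(X_i)$.
> 2. Let $\Pi_0$ project onto the eigenspaces of $\widehat\Gamma$ with eigenvalue above $\tau$. Let $v$ be the unit vector along $(I-\Pi_0)\widehat\mu$, or $0$ if this vector vanishes. Put $\Pi=\Pi_0+v\otimes v$.
> 3. On the range of $\Pi$, run Algorithm 1 with $x_i=\Pi\Psi_\chi(X_{2m+i})/\sqrt n$, $b=\kappa/\sqrt n$ and $\Sigma=\Pi(\widehat\Gamma+2\eta I)\Pi$. Call the output $G$.
> 4. Let $\mathbb P'$ denote probability over an independent $G'\sim\mathcal N(0,\Sigma)$. Put $\omega=(\tau m/N)^{1/4}$ and $\mathcal A=\{g:\|g\|>\rho/2\text{ or }\langle v,g\rangle>\omega\}$. Set $\pi(g)=-1$ on $\mathcal A$, and elsewhere
> $$\pi(g)=\inf_{k\in\mathcal K}w_k^{-1}\,\mathbb P'\big(\langle G',A_kG'\rangle\ge\langle g,A_kg\rangle\big).$$
>
> **Output:** $\widehat P=\mathbb P'(\pi(G')<\pi(G))+\upsilon\,\mathbb P'(\pi(G')=\pi(G))$, where $\upsilon$ is an independent uniform variable on $[0,1]$. Reject if $\widehat P\le\alpha$.

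The pilot observations will form a vanishing fraction of the sample. The kernel is selected through $G$, that is, on the observations used for testing. The set $\mathcal A$ catches very large signals and signals missed by $\Pi_0$.

**Proposition 3.3.** *Under $\mathcal H_0$, the p-value $\widehat P$ is exactly uniform on $[0,1]$. This holds for every sample size, every collection dominated by $k_0$ and all admissible parameters.*

We compare $\widehat P$ with an ideal test which has unlimited access to samples $\mathbb X_N'$ from $p$. Define
$$\pi^*(\mathbb X_N)=\inf_{k\in\mathcal K}w_k^{-1}\,\mathbb P_p\big(K_k(\mathbb X_N')\ge K_k(\mathbb X_N)\big),\qquad P^*=\mathbb P_p\big(\pi^*(\mathbb X_N')\le\pi^*(\mathbb X_N)\big),$$
where the probabilities are over $\mathbb X'_N$ only. For finite $\mathcal K$, this is, up to ties, KSDAgg with the parametric bootstrap and no Monte Carlo error.

**Theorem 3.4.** *Let the class $\mathcal Q$ of data distributions, the collection and the parameters be as in Appendix A.1. For every $\epsilon>0$,*
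$$\sup_{q\in\mathcal Q}\ \mathbb P_q\big(\widehat P>P^*+\epsilon\big)\longrightarrow0.$$
*Moreover, $\widehat P-P^*\to0$ in probability under $\mathcal H_0$ and under every contiguous sequence of alternatives.*

The supremum includes fixed alternatives and alternatives approaching $p$ at any speed. No smoothness of $q$ is required.

As an example, take the Gaussian–Bernoulli Restricted Boltzmann Machine and all IMQ kernels with exponent $1/2$ and bandwidth in an interval $[\lambda_0,\lambda_1]\subset(0,\infty)$, with $w_k=1$. Take $\mathcal Q=\{q:\mathbb E_qe^{\|X\|}\le M\}$ with $M$ large, and a cutoff at radius $\log^2N$. The assumptions then hold, with the separation condition given by Gorham and Mackey (2017, Theorem 8). All feature locations in a compact set can be added to this collection.

### 3.3 Bandwidth selection

Detecting rough alternatives requires bandwidths which shrink with $N$. In this regime we apply Algorithm 1 directly to the $U$-statistic, which is a martingale under $\mathcal H_0$.

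Let $k_\lambda(x,y)=\exp(-\|x-y\|^2/\lambda^2)$, and index $h$, $C$ and $\mathrm{KSD}$ by $\lambda$. Suppose that $\|s\|\le M$ for a known $M$. Then $|h_\lambda|\le\bar h_\lambda$, where
$$\bar h_\lambda(x,y)=\Big(M^2+\frac{4M\|x-y\|+2d}{\lambda^2}+\frac{4\|x-y\|^2}{\lambda^4}\Big)k_\lambda(x,y).$$

For $N\ge8$, put $m=\lceil N/\log N\rceil$, $n=N-m$ and $Y_i=X_{m+i}$. Let $\widehat\sigma^2$ be $\binom n2$ times the average of $h_\lambda(X_i,X_j)^2$ over $i<j\le m$, replaced by $1$ if it vanishes. Run Algorithm 1 in dimension one with
$$\eta=1/\log N,\qquad\rho=\log N,\qquad b=(\log N)^{-5},\qquad\Sigma=1+2\eta,$$
on the inputs
$$x_i=\frac1{\widehat\sigma}\sum_{j<i}h_\lambda(Y_i,Y_j)\ \mathbb 1\Big(\sup_x\sum_{j<i}\bar h_\lambda(x,Y_j)\le b\widehat\sigma\Big).\tag{3}$$
Write $U_\lambda=G/\sqrt\Sigma$. Given a collection $\Lambda$ with $\sum_\lambda w_\lambda\le1$, we reject if $U_\lambda>z_{\alpha w_\lambda}$ for some $\lambda\in\Lambda$.

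**Theorem 3.5.**

*(i) Under $\mathcal H_0$, each $U_\lambda$ is exactly standard normal. The test therefore has level at most $\alpha$ for every $N\ge8$.*

*(ii) Fix $\epsilon>0$ and work in the setting of Appendix A.2. Suppose that some $\lambda\in\Lambda\cap[N^{-2/d+\epsilon},N^{-\epsilon}]$ with $w_\lambda\ge1/N$ satisfies*
$$\mathrm{KSD}^2_\lambda(q)\ge(1+\epsilon)\,(z_{\alpha w_\lambda}+z_\beta)\,\frac{\sqrt{2C_\lambda}}N.$$
*Then the probability of type II error is at most $\beta+o(1)$, uniformly in $p$, $q$, $\Lambda$ and the weights.*

Up to the factor $1+\epsilon$, this is the condition which the normal approximation gives for the single KSD test at level $\alpha w_\lambda$. The corresponding non-asymptotic term in Schrab et al. (2022) is $C\log(1/(\alpha w_\lambda))\sqrt{C_\lambda}/(\beta N)$. For any Sobolev smoothness $\varsigma>0$, the range above contains the bandwidth $N^{-2/(4\varsigma+d)}$ once $\epsilon$ is small.

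### 3.4 Necessity of a known bound

**Proposition 3.6.** *Let $\Delta$ be a possibly randomised test which depends only on $(X_i,s(X_i))_{i\le N}$. Suppose it has level at most $\alpha$ for every positive $C^1$ model with bounded score. Then $\mathbb P_q(\Delta=1)\le\alpha$ for every such model and every density $q$.*

In particular, no modification of the wild bootstrap can be both valid and useful unless it uses some further information on the model.

## 4 Implementation and limitations

Algorithm 1 uses $O(nr^2)$ operations after factorising $\Sigma$, and solves at most $n$ monotone scalar equations. In Algorithm 2, $G$ is a linear combination $\sum_{j\le2m}\gamma_j\Psi_\chi(X_j)$. When the data lie in the interior of $\{\chi=1\}$, we have
$$\langle G,A_kG\rangle=\sum_{i,j}\gamma_i\gamma_jh_k(X_i,X_j),$$
so only Stein kernel matrices are needed.

The infimum over $\mathcal K$ need not be computed exactly for the level to hold. One can apply any numerical search symmetrically to $G$ and to finitely many draws from $\mathcal N(0,\Sigma)$, and then rank the results.

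The tests are randomised, and they depend on the order of the observations. Their level guarantees hold at finite sample sizes, but the power guarantees of Theorems 3.4 and 3.5 are asymptotic. We have not optimised the parameters, and we report no experiments.

---

# Supplementary material

## A Assumptions

### A.1 Assumptions for Theorem 3.4

The model, the collection and the weights are fixed. The cutoff and the parameters depend on $N$.

- $\mathcal Q$ is a weakly compact set of probability distributions containing $p$.
- $\sup_{q\in\mathcal Q}\mathbb E_q\|\Psi\|^4<\infty$.
- For $q\in\mathcal Q$, we have $\mathbb E_q\Psi=0$ if and only if $q=p$.
- $k_0\in\mathcal K$ and $\inf_{k\in\mathcal K}\mathbb E_{p,p}[h_k^2]>0$.
- $\inf_kw_k>0$, with the normalisation $\sup_kw_k=1$.
- $\kappa=N^{o(1)}$ and $N\sup_{q\in\mathcal Q}\mathbb P_q(\Psi_\chi(X)\ne\Psi(X))\to0$.
- $m\asymp N^{19/20}$, $\tau\asymp N^{-1/10}$, $\eta\asymp N^{-1/5}$ and $\rho\asymp\log N$.

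### A.2 Assumptions for Theorem 3.5(ii)

- $d$, $M$ and $\alpha,\beta\in(0,1/2]$ are fixed.
- $\|s(x)\|\le M$ for all $x$.
- $q$ has a density bounded by $M$, and $\mathbb P_q(\|X\|\le M)\ge1/2$.

## B Proofs

### B.1 Expansion of the transport map

**Lemma B.1.** *Let $R\ge1$ and $\|c\|R\le1/4$. Put*
$$\vartheta(z)=\min\big\{1,e^{(\|z\|^2-R^2)/2}\big\},\qquad E=\|c\|^2+\langle c,z\rangle^2+\vartheta(z).$$
*For every $z$, there are scalars with $|\varepsilon|,|\varepsilon'|\le CE$, for a universal $C$, such that*
$$T_{c,R}(z)=z+c-\tfrac12\langle c,z\rangle c+\varepsilon'c=(I-cc^\top)^{1/2}z+c+\varepsilon c.$$

*Proof.* We have $(I-cc^\top)^{1/2}z=z-\frac12\langle c,z\rangle c+O(\|c\|^2|\langle c,z\rangle|)\,c$, so it suffices to prove the first expansion. If $\|z\|\ge R$, it holds with $\varepsilon'=-1+\langle c,z\rangle/2$, since $\vartheta(z)=1$.

Otherwise, assume $c\neq0$, use the notation of (2) and put $\Delta=t-t_0\ge0$. Dividing (2) by $\varphi(t)$ gives
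$$\int_0^\Delta e^{tu-u^2/2}\,du=a\Big(1-\frac{\varphi(\ell)}{\varphi(t)}\Big).\tag{4}$$
Since $e^x\ge1+x$, the integral over $[0,2a]$ is at least $2a(1+at-2a^2/3)>a$. Hence $\Delta\le2a$. It follows that $t^2-t_0^2\le4aR\le1$, and so $\varphi(\ell)/\varphi(t)\le\sqrt e\,\vartheta(z)$.

On $[0,2a]$, the integrand equals $1+t_0u+O(a^2+a^2t_0^2)$. As $at_0=\langle c,z\rangle$, equation (4) yields
$$\Delta+t_0\Delta^2/2=a+O(aE).$$
Using $a|t_0|\le1/4$, we deduce that
$$|t_0|\,|\Delta^2-a^2|\le3a|t_0|\big(2a^2|t_0|+O(aE)\big)=O(aE).$$
Thus $\Delta=a-t_0a^2/2+O(aE)$, as claimed. ∎

### B.2 Proof of Theorem 3.1

*(i)* Let $(\mathcal F_i)$ be the filtration generated by the inputs. For $i>\nu$, set $c_i=0$ and $z_i=\xi$. The event $\{i\le\nu\}$ is $\mathcal F_{i-1}$-measurable, and on it so is $L_{i-1}$. Hence $\mathbb E[c_i\mid\mathcal F_{i-1}]=0$.

We show by downward induction that $z_i$ is standard Gaussian conditionally on $\mathcal F_i$. This is true for $i=n$. If it is true for $i$, then $z_{i-1}$ has conditional density (1), with $c=c_i$, given $\mathcal F_i$. Its conditional density given $\mathcal F_{i-1}$ is therefore
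$$1+\big\langle\mathbb E[c_i\mid\mathcal F_{i-1}],z\big\rangle\mathbb 1(\|z\|<R)=1.$$
Thus $z_0\sim\mathcal N(0,I_r)$.

*(ii)* The case $\nu=0$ is trivial, so we may assume $\Sigma\succeq\eta I$. Put $y_i=L_iz_i$. Lemma B.1 gives $y_{i-1}=y_i+(1+\varepsilon_i)x_i$, so that
$$y_i=L_\nu\xi+S_\nu-S_i+\sum_{i<j\le\nu}\varepsilon_jx_j.\tag{5}$$
If $C\ge40$, the condition $C\delta\le\rho$ implies $b\rho/\eta\le1/40$. Equivalently, $25\rho^2/\eta\le R^2/4$.

We prove by downward induction that $\|z_i\|^2\le25\rho^2/\eta$. This holds for $i=\nu$, because $\|y_\nu\|\le\rho$ and $V_\nu\succeq(15/16)\eta I$.

Suppose it holds for all $j>i$, so that $\vartheta(z_j)\le e^{-R^2/4}$. We also have
$$\sum_{j\le\nu}\|c_j\|^2\le\frac1\eta\sum_{j\le\nu}\|x_j\|^2\le\frac{\operatorname{tr}\Sigma}\eta.$$
With $C_0$ the constant of Lemma B.1, it follows that
$$\sum_{i<j\le\nu}|\varepsilon_j|\,\|x_j\|\le C_0b\sum_{i<j\le\nu}\Big(\frac{26\rho^2}\eta\|c_j\|^2+e^{-R^2/4}\Big)\le26C_0\delta.\tag{6}$$
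Take $C\ge26C_0$, so that (6) is at most $\rho$. Since $\|S_\nu\|\le\rho+b$ and $\|S_i\|\le\rho$, equation (5) gives $\|y_i\|\le5\rho$. As $V_i\succeq\eta I$, this closes the induction.

Equations (5) and (6) at $i=0$ give the result. ∎

### B.3 Proof of Proposition 3.2

The variable $Y_i$ is centred and independent of $U_{i-1}$. Averaging (1) shows by induction that every $U_i$ is standard Gaussian.

Now let the covariance be $I_r$, so that $B\ge1$ and $\mathbb E\|Y_1\|^4\le B^2r$. Put $W_i=\sqrt{n_i}\,U_i$. By Lemma B.1,
$$W_i-W_{i-1}-Y_i=\frac{(I-Y_iY_i^\top)U_{i-1}}{2\sqrt{n_i}}+O(n_i^{-3/2})\,U_{i-1}+\varepsilon_i'Y_i.$$
We bound the sum over $i$ of each of the three terms in $L^2$.

The first terms are martingale differences with second moments at most $B^2r/n_i$. Their sum has norm at most $CB\sqrt{r\log n}$. The second terms contribute at most $C\sqrt r$.

For the third terms, note that
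$$\mathbb E\langle Y_i,U_{i-1}\rangle^4\le3B^2r,\qquad\mathbb E\,\vartheta(U_{i-1})^2\le\mathbb E\,\vartheta(U_{i-1})^{1/2}\le2^{r/2}e^{-R^2/4}\le n^{-4}.$$
Hence $\|\varepsilon_i'\|_{L^2}\le C(B\sqrt r/n_i+n^{-2})$. Since $Y_i$ has covariance $I_r$, the Cauchy–Schwarz inequality gives
$$\|\mathbb E[\varepsilon_i'Y_i\mid U_{i-1}]\|^2\le\mathbb E[\varepsilon_i'^2\mid U_{i-1}].$$
The conditional means therefore contribute at most $CB\sqrt r\log n$. The centred parts are martingale differences whose second moments sum to at most $CB^2(B^2r/n_0+1)\le CB^2$.

Finally, $W_0$ and $W_n-\sqrt n\,U_n$ both have norm at most $\sqrt{n_0r}=16B\sqrt{r(r+\log n)}$. Adding these bounds and dividing by $\sqrt n$ completes the proof. ∎

### B.4 Proof of Proposition 3.3

Condition on the first $2m$ observations. This fixes $\Pi$, $\Sigma$ and $\pi$. The function $\pi$ is Borel, because an infimum of upper semicontinuous functions is upper semicontinuous.

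Under $\mathcal H_0$, the $x_i$ are independent, centred and bounded by $b$. By Theorem 3.1(i), $G$ has the same conditional law as $G'$. Thus $\widehat P$ is the randomised probability integral transform of $\pi(G)$, and it is uniform. ∎

### B.5 Proof of Theorem 3.4

It suffices to consider an arbitrary sequence $q_N\in\mathcal Q$, and we may pass to subsequences. With probability tending to one, $\Psi_\chi=\Psi$ at all observations, so we compute with $\Psi$. Write
$$\theta_N=\sqrt N\,\mathbb E_{q_N}\Psi,\qquad\Gamma_N=\mathbb E_{q_N}\Psi^{\otimes2},\qquad S=\frac1{\sqrt n}\sum_{i>2m}\Psi(X_i),\qquad S^\circ=S-\mathbb ES.$$
The parameters satisfy $m^{-1/2}\ll\eta\ll\tau$ and $\sqrt\tau\ll\omega\ll\sqrt{m/N}\ll1$.

**Step 1: the output of Algorithm 1.** The fourth moment bound gives $\|\widehat\Gamma-\Gamma_N\|_{\rm HS}=O_P(m^{-1/2})$. The same bound holds for the empirical second moment of the last $n$ features. With probability tending to one, we therefore have
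$$\eta\Pi\preceq V_n\preceq3\eta\Pi,\qquad(I-\Pi_0)\Gamma_N(I-\Pi_0)\preceq2\tau I.\tag{7}$$
The rank $r$ of $\Pi$ is at most $1+\operatorname{tr}\widehat\Gamma/\tau$. Hence $r\eta=o_P(1)$ and $\operatorname{tr}\Sigma=O_P(1)$. It follows that
$$\|L_\nu\xi\|=O_P(1),\qquad\delta=O_P(N^{-1/10+o(1)})=o_P(\sqrt\tau).$$

By (7), the algorithm can stop early only because $\|S_\nu\|>\rho$. In that case, Theorem 3.1(ii) gives $\|G\|\ge\rho-O_P(1)$, so $G\in\mathcal A$.

Let $\mathcal E=\{G\notin\mathcal A\}$. On $\mathcal E$, up to an event of vanishing probability, we thus have $\nu=n$ and
$$\|G-\Pi S\|=o_P(1),\qquad\langle v,G-S\rangle=o_P(\sqrt\tau).\tag{8}$$
Outside $\mathcal E$, Markov's inequality gives
$$\widehat P\le\mathbb P'(G'\in\mathcal A)\le\frac{4\operatorname{tr}\Sigma}{\rho^2}+\frac{\tau+2\eta}{\omega^2}=o_P(1).\tag{9}$$
It remains to study $\mathcal E$.

**Step 2: the signal missed by $\Pi_0$.** Put $\theta^\perp=(I-\Pi_0)\theta_N$ and $a=\sqrt{m/N}\,\|\theta^\perp\|$. Conditioning on the first $m$ observations and using (7), we can write
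$$\sqrt m\,(I-\Pi_0)\widehat\mu=\sqrt{m/N}\,\theta^\perp+\zeta,$$
where $\|\zeta\|=O_P(1)$ and $\langle\zeta,\theta^\perp\rangle=O_P(\sqrt\tau)\|\theta^\perp\|$.

Fix $\epsilon'>0$. On $\{\|\theta^\perp\|>\epsilon'\}$, outside an event of vanishing probability,
$$\langle v,\theta_N\rangle\ge\|\theta^\perp\|\,\frac{a-O_P(\sqrt\tau)}{a+O_P(1)}\ge3\omega.$$
By (7), we also have $\langle v,S^\circ\rangle=O_P(\sqrt\tau)$. Together with (8), this would force $\langle v,G\rangle>\omega$, which is impossible on $\mathcal E$. Therefore $\mathbb 1_{\mathcal E}\|\theta^\perp\|=o_P(1)$, and on $\mathcal E$,
$$G=\sqrt{n/N}\,\theta_N+\Pi S^\circ+o_P(1).\tag{10}$$

If $\|\theta_N\|\ge\rho$ along the subsequence, then (10) and $S^\circ=O_P(1)$ give $\mathbb P(\mathcal E)\to0$, and (9) concludes. From now on we assume $\|\theta_N\|<\rho$.

**Step 3: convergence of the covariances.** We now have $\mathbb E_{q_N}\Psi\to0$. The map $\Psi$ is continuous and $\|\Psi\|^2$ is uniformly integrable over $\mathcal Q$. Hence every weak limit point of $(q_N)$ equals $p$. By Skorokhod's representation and uniform integrability, $\Gamma_N\to\Gamma:=\mathbb E_p\Psi^{\otimes2}$ in trace norm.

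For positive operators, Hilbert–Schmidt convergence together with convergence of the traces implies trace norm convergence. Thus $\|\widehat\Gamma-\Gamma\|_1=o_P(1)$. The same holds for $\Gamma^*=N^{-1}\sum_{i\le N}\Psi(X_i)^{\otimes2}$.

Denoting the eigenvalues of $\Gamma$ by $\gamma_j$, we obtain
$$\operatorname{tr}\big((I-\Pi)\widehat\Gamma\big)\le\|\widehat\Gamma-\Gamma\|_1+\sum_j\min(\gamma_j,\tau)=o_P(1).$$
Consequently,
$$\|\Sigma-\Gamma\|_1=o_P(1),\qquad\|(I-\Pi)S^\circ\|=o_P(1).\tag{11}$$

**Step 4: the limiting statistic.** Let $W\sim\mathcal N(0,\Gamma)$, and define
$$H_k(t)=\mathbb P(\langle W,A_kW\rangle\ge t),\qquad\pi_\infty(g)=\inf_kw_k^{-1}H_k(\langle g,A_kg\rangle).$$
Let $F$ be the distribution function of $\pi_\infty(W)$.

The largest eigenvalue $l_k$ of $\Gamma^{1/2}A_k\Gamma^{1/2}$ lies between $\mathbb E_{p,p}[h_k^2]/\operatorname{tr}\Gamma$ and $\operatorname{tr}\Gamma$. The variable $\langle W,A_kW\rangle$ is the sum of $l_k\chi_1^2$ and an independent nonnegative variable bounded by $\|W\|^2$. Since $\mathbb P(\|W\|\le t)>0$ for every $t>0$, we obtain two facts.

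- (a) The functions $H_k$ are uniformly equicontinuous.
- (b) The densities $-H_k'$ are bounded away from zero on compact subsets of $(0,\infty)$, uniformly in $k$.

By (a), $\pi_\infty$ is uniformly continuous on bounded sets.

We claim that $F$ is continuous. Fact (b) shows that $\pi_\infty>0$. Each $H_k(\langle W,A_kW\rangle)$ is uniform and $\sup_kw_k=1$, so $\pi_\infty(W)<1$ almost surely.

Fix $u\in(0,1)$. The set $D=\{\pi_\infty\ge u\}$ is convex, being an intersection of ellipsoids, and by (a) it contains a neighbourhood of $0$. If $\pi_\infty(g)=u$, then (a) keeps $\langle g,A_kg\rangle$ away from zero along a minimising sequence of kernels. By (b), $\pi_\infty(tg)<u$ for all $t>1$. Hence
$$\{\pi_\infty=u\}\subseteq D\setminus\bigcup_{0<t<1}tD.$$
The function $t\mapsto\mathbb P(W\in tD)$ is positive and log-concave on $(0,\infty)$, and so it is continuous. The last set is therefore null, which proves the claim.

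**Step 5: comparison of the p-values.** The laws $\mathcal N(0,\Sigma)$ and $\mathcal N(0,\Gamma)$ can be coupled with mean squared distance
$$\|\Sigma^{1/2}-\Gamma^{1/2}\|_{\rm HS}^2\le\|\Sigma-\Gamma\|_1,$$
by the Powers–Størmer inequality. Using (11), (a) and $\|A_k\|_{\rm op}\le1$, we get $\sup_{g\notin\mathcal A}|\pi(g)-\pi_\infty(g)|=o_P(1)$. By (9) and the continuity of $F$, the conditional distribution function of $\pi(G')$ converges uniformly to $F$ in probability. Thus, on $\mathcal E$,
$$\widehat P=F(\pi_\infty(G))+o_P(1).\tag{12}$$

Put $S^*=N^{-1/2}\sum_{i\le N}\Psi(X_i)$, so that $K_k=\langle S^*,A_kS^*\rangle-\operatorname{tr}(A_k\Gamma^*)$. Under $p$, the Hilbert space central limit theorem gives $S^*\Rightarrow W$. Skorokhod's representation and (a) then give
$$\sup_{k,t}\big|\mathbb P_p(K_k\ge t)-H_k\big(t+\operatorname{tr}(A_k\Gamma)\big)\big|\to0.$$
Hence $\pi^*(\mathbb X_N)=\pi_\infty(S^*)+o_P(1)$, under both $p$ and $q_N$. It follows that
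$$P^*=F(\pi_\infty(S^*))+o_P(1).\tag{13}$$

There are two cases.

- If $\|\theta_N\|$ is bounded, then $S^*=O_P(1)$ and $S^*-S=o_P(1)$. Equations (10) and (11) give $G-S^*=o_P(1)$ on $\mathcal E$. By (12) and (13), $\widehat P-P^*=o_P(1)$ on $\mathcal E$.
- If $\|\theta_N\|\to\infty$, then $\|G\|\to\infty$ on $\mathcal E$ by (10). Since $\pi_\infty(G)\le H_{k_0}(\|G\|^2)/w_{k_0}$, equation (12) gives $\widehat P=o_P(1)$ on $\mathcal E$.

Together with (9), this proves the first assertion.

Under $\mathcal H_0$, we have $\theta_N=0$, and $\mathbb P(\mathcal E)\to1$ because $G$ has the conditional law of $G'$. Hence $\widehat P-P^*\to0$ in probability. Contiguity preserves this convergence. ∎

### B.6 Proof of Theorem 3.5

*(i)* Condition on the pilot. The indicator in (3) depends only on $Y_1,\dots,Y_{i-1}$, and it ensures $|x_i|\le b$. By the Stein identity $\mathbb E_ph_\lambda(X,y)=0$, the $x_i$ are martingale differences. Theorem 3.1(i) and a union bound give the claim.

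*(ii)* Consider any sequence of $(p,q,\lambda,w_\lambda)$ satisfying the hypotheses. Let $\Psi$ be the Stein feature map of $k_\lambda$. Put $\mu=\mathbb E_q\Psi$ and $\Gamma=\mathbb E_q\Psi^{\otimes2}$, so that $\|\Gamma\|_{\rm HS}^2=C_\lambda$. Constants may depend on $d$ and $M$.

**Step 1: kernel estimates.** We have $\bar h_\lambda\le C\lambda^{-2}e^{-\|x-y\|^2/(2\lambda^2)}$. This gives
$$\|\Psi\|^2\le C\lambda^{-2},\qquad\|\Gamma\|_{\rm op}\le\sup_x\mathbb E_q|h_\lambda(x,Y)|\le C\lambda^{d-2}.$$

For small $\lambda$, we have $h_\lambda\ge c\lambda^{-2}$ whenever $\|x-y\|\le\lambda/2$. Cover the ball of radius $M$ by $O(\lambda^{-d})$ disjoint cubes of diameter $\lambda/2$. By Cauchy–Schwarz, two independent draws share such a cube with probability at least $c\lambda^d$. Hence $C_\lambda\ge c\lambda^{d-4}$.

In a grid of side $\lambda$, the probability that some cube contains at least $l$ observations is at most $N(NM\lambda^d)^{l-1}/l!$. This tends to zero for $l=\lceil C(N\lambda^d+\log N)\rceil$. With probability tending to one, it follows that
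$$\sup_x\sum_j\bar h_\lambda(x,Y_j)\le C\lambda^{-2}(N\lambda^d+\log N).$$

Rescale the kernel so that $\binom n2C_\lambda=1$, and put $a=N^{-\epsilon d/4}$. For large $N$, the estimates above become
$$\|\Psi\|^2\le a,\qquad N\|\Gamma\|_{\rm op}\le a,\qquad\mathbb P\Big(\sup_x\sum_j\bar h_\lambda(x,Y_j)\le a\Big)\to1.\tag{14}$$
In particular, $\mathbb E_{q,q}[h_\lambda^4]\le Ca^2N^{-2}$ and $\mathbb E_q\langle\Psi,\Gamma\Psi\rangle^2\le Ca^2N^{-3}$. The variance formula for $U$-statistics gives $\widehat\sigma^2=1+O_P(a\log N)$. With probability tending to one, all the indicators in (3) equal $1$.

**Step 2: the martingale.** Put $D=\|\mu\|^2=\mathrm{KSD}_\lambda^2(q)$, and note that $D\le\|\Gamma\|_{\rm op}$. Let $n_1$ be the first $i\le n$ with $\binom i2D\ge2\rho$, or $n$ if there is none. Then $\binom{n_1}2D\le6\rho$.

Let $\Psi^\circ=\Psi-\mu$ have covariance $\Gamma^\circ$, and define
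$$Z_i=\sum_{j\le i}\Psi^\circ(Y_j),\qquad d_i=\sum_{j<i}h_\lambda(Y_i,Y_j),\qquad d_i^\circ=\langle\Psi^\circ(Y_i),Z_{i-1}\rangle.$$
Hoeffding's decomposition reads
$$\sum_{j\le i}d_j=\binom i2D+(i-1)\langle\mu,Z_i\rangle+\sum_{j\le i}d_j^\circ.\tag{15}$$
By Doob's inequality and (14),
$$\mathbb E\max_{i\le n_1}(i-1)^2\langle\mu,Z_i\rangle^2+\mathbb E\sum_{i\le n_1}(d_i-d_i^\circ)^2\le Cn_1^3D\|\Gamma\|_{\rm op}\le C\rho a.\tag{16}$$

The $d_i^\circ$ are martingale differences, and we use the moment calculation of Hall (1984). By (14), we have $\binom n2\|\Gamma^\circ\|_{\rm HS}^2=1+O(a)$, as well as
$$\mathbb E(d_i^\circ)^4\le N\,\mathbb E\langle\Psi^\circ(Y_1),\Psi^\circ(Y_2)\rangle^4+3N^2\,\mathbb E\langle\Psi^\circ,\Gamma^\circ\Psi^\circ\rangle^2\le Ca^2/N,$$
$$\operatorname{var}\langle Z_{i-1},\Gamma^\circ Z_{i-1}\rangle\le N\,\mathbb E\langle\Psi^\circ,\Gamma^\circ\Psi^\circ\rangle^2+2N^2\operatorname{tr}\big((\Gamma^\circ)^4\big)\le Ca^2/N^2.$$
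Here $\langle Z_{i-1},\Gamma^\circ Z_{i-1}\rangle$ is the conditional variance of $d_i^\circ$. Both the sum of these variances and the sum of the $(d_i^\circ)^2$, over $i\le n_1$, therefore equal $\binom{n_1}2/\binom n2+O_P(a)$. Combining this with (16) and Step 1 gives
$$\sum_{i\le n_1}x_i^2=\binom{n_1}2\Big/\binom n2+o_P(\eta).\tag{17}$$
Along subsequences with $n_1=n$, the martingale central limit theorem also gives $\sum_id_i^\circ\Rightarrow\mathcal N(0,1)$.

**Step 3: conclusion.** By (17), with probability tending to one, $V_i\ge\eta$ for all $i\le n_1$. By (15), (16) and Doob's inequality,
$$\max_{i\le n_1}\Big|S_i-\binom i2D\Big|=O_P(1).$$
With probability tending to one, either $S_\nu>\rho$ or $\nu=n_1=n$. Theorem 3.1(ii) applies with $\delta=O(1/\log N)$.

In the first case, $G\ge\log N-O_P(1)$, while $z_{\alpha w_\lambda}=O(\sqrt{\log N})$. The test rejects.

In the second case, $V_n\le3\eta$, and so
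$$G=\binom n2D+\sum_id_i^\circ+o_P(1).$$
For large $N$, the hypothesis gives
$$\binom n2D\ge(1+\epsilon/2)(z_{\alpha w_\lambda}+z_\beta)\ge\sqrt{1+2\eta}\,z_{\alpha w_\lambda}+z_\beta.$$
The probability of not rejecting is therefore at most $\beta+o(1)$. ∎

### B.7 Proof of Proposition 3.6

The argument is of the type used by Bahadur and Savage (1956). It exploits the insensitivity of scores to locally constant reweighting, which was observed by Wenliang and Kanagawa (2020).

Fix $\epsilon>0$. Approximate $q/p$ in $L^1(p)$ by a positive function which is constant on each of finitely many disjoint cubes and on the complement of their union. Smooth it in a thin neighbourhood of their boundaries, and normalise. This produces a smooth positive function $g$, constant outside a compact set, such that
$$\int gp=1,\qquad\|gp-q\|_{L^1}\le\epsilon,\qquad\mathbb P_q(\nabla g(X)\ne0)\le\epsilon.$$

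The model $gp$ has bounded score, and this score equals $s$ wherever $\nabla g=0$. Compare the input of $\Delta$ when the data follow $q$ and the model is $p$ with its input when both are $gp$. The two laws are within $2N\epsilon$ in total variation.

The second situation is a null case, so $\mathbb P_q(\Delta=1)\le\alpha+2N\epsilon$. Letting $\epsilon\to0$ completes the proof. ∎
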